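\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{The Exact Rate of Frank-Wolfe, and Faster Solvers,\\ for Simplicial Symmetric-NMF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric nonnegative matrix factorization with a row-stochastic factor is a nonconvex model of probabilistic clustering. Zhao and Gordon showed that the Frank-Wolfe (FW) algorithm reaches an $\eps$-approximate KKT point of this model in $O(1/\eps^2)$ iterations. We prove that the same algorithm needs only $O(1/\eps)$ iterations, on every input and from every initial point, and that this rate is attained. The upper bound holds for any polynomial over any polytope. It carries a factor that does not depend on the data but is exponential in the dimension, so we also give two solvers whose dependence on the number of instances is polynomial. For each fixed number of clusters, the first runs in time nearly linear in $1/\eps$. The second is polynomial in the number of clusters as well and takes $O(1/\eps^{4/3})$ iterations. Both improve on the $O(1/\eps^{3/2})$ rate of second-order interior-point methods.
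\end{abstract}

\section{INTRODUCTION}
Symmetric nonnegative matrix factorization (SymNMF) groups $n$ instances into $k$ clusters by approximating their affinity matrix with $WW^T$, where $W\geq0$~\citep{kuang}. If every row of $W$ is a probability vector, the factorization is a soft clustering~\citep{sof}. This gives the simplicial SymNMF problem (SSymNMF):
\begin{equation}
\begin{aligned}
&\underset{W}{\text{minimize}} && f(W)=\tfrac14\|P-WW^T\|_F^2\\
&\text{subject to} && W\in\RR_+^{n\times k},\quad W\mathbf{1}_k=\mathbf{1}_n,
\end{aligned}
\label{equ:sof}
\end{equation}
where $P$ is nonnegative and positive semidefinite and $k\geq2$. Building on \citet{lacoste}, \citet{zhao} proved that the Frank-Wolfe (FW) algorithm~\citep{fw} brings the FW gap of \eqref{equ:sof} below $\eps$ in $O(1/\eps^2)$ iterations.

Recent nonconvex analyses of FW have the same exponent~\citep{giang}. An $O(1/\eps)$ rate is known for convex objectives~\citep{jaggi}, for concave objectives~\citep{yurtsever,pokojovy}, and for certain monotone variational inequalities~\citep{harks}. None of these covers \eqref{equ:sof}. \citet{rinaldi} obtain local rates under a Kurdyka--\L{}ojasiewicz condition, but for modified algorithms. In the other direction, \citet{hamaguchi} prove an $\Omega(1/\eps^2)$ bound for deterministic first-order methods, even for quadratics over polytopes. They use a Euclidean measure of stationarity and let the dimension grow with $1/\eps$.

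Beyond FW, the best rate we know for linearly constrained problems such as \eqref{equ:sof}, with polynomial work per iteration, is the $O(1/\eps^{3/2})$ of second-order interior-point methods~\citep{haeser,dvurechensky}; see \citet{su} for a current comparison. For \emph{quadratic} objectives, \citet{ye} obtained a rate nearly linear in $1/\eps$. Methods of order $p$ need only $O(\eps^{-(p+1)/p})$ evaluations~\citep{birgin,cartis}, but this count omits the cost of a nonconvex subproblem, which for $p=3$ is a quartic like \eqref{equ:sof} itself. Making such steps tractable is an active topic: see \citet{cai}, whose semidefinite steps come with an $O(1/\eps^2)$ bound, and \citet{he} and the references therein.

\textbf{Contributions}. Our main result is that the algorithm of \citet{zhao}, unchanged, converges at rate $O(1/\eps)$ (Thm.~\ref{thm:main} and Cor.~\ref{cor:main}). No nondegeneracy is assumed, and the bound is non-asymptotic. A $2\times2$ instance shows that the rate is exact (Thm.~\ref{thm:lower}). The upper bound contains a factor $(nk)^{O(n^2k^2)}$, so it overtakes the earlier bound only for small $\eps$. We avoid such a factor by using more expensive iterations. For every fixed $k$ we obtain a running time that is polynomial in $n$ and nearly linear in $1/\eps$ (Thm.~\ref{thm:fixed}). For arbitrary $k$ we obtain $O(1/\eps^{4/3})$ iterations, each of which is ordinary linear algebra (Thm.~\ref{thm:all}).

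\section{PRELIMINARY}
\subsection{Frank-Wolfe ALGORITHM}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $f$ be continuously differentiable on a compact convex set $\DD$. The \emph{FW gap}
\[
g(\xx):=\max_{\sss\in\DD}\inp{\nabla f(\xx)}{\xx-\sss}
\]
is nonnegative and vanishes exactly at the KKT points. We call $\xx\in\DD$ an \emph{$\eps$-approximate KKT point} if $g(\xx)\leq\eps$. The curvature constant $\bar C_f$ is the supremum of
\[
\frac{2}{\gamma^2}\bigl|f(\xx+\gamma(\sss-\xx))-f(\xx)-\gamma\inp{\nabla f(\xx)}{\sss-\xx}\bigr|
\]
over $\xx,\sss\in\DD$ and $\gamma\in(0,1]$. Given a positive $C\geq\bar C_f$, the FW algorithm picks any $\sss^{(t)}$ that attains $g_t:=g(\xx^{(t)})$ and sets
\begin{equation}
\xx^{(t+1)}=\xx^{(t)}+\gamma_t(\sss^{(t)}-\xx^{(t)}),\qquad \gamma_t=\min\{g_t/C,1\}.
\label{equ:fw}
\end{equation}
This step lowers $f$ by at least $\gamma_tg_t-\gamma_t^2C/2$, so
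\begin{equation}
f(\xx^{(t)})-f(\xx^{(t+1)})\geq\min\{g_t^2/(2C),\ g_t/2\}.
\label{equ:descent}
\end{equation}
Let $h_0:=f(\xx^{(0)})-\min_\DD f$. Summing \eqref{equ:descent} shows that, for $\eps\leq C$, at most $2h_0C/\eps^2$ iterates have gap above $\eps$. This is the bound we improve.

\subsection{SymNMF UNDER SIMPLICIAL CONSTRAINT}
For \eqref{equ:sof}, let $N:=nk$ and let $c$ be any upper bound on $\|P\|_2$. \citet{zhao} show that the feasible set has diameter $\sqrt{2n}$ and that, on this set,
\begin{equation}
\|\nabla^2f(W)\|_2\leq3n+c,\qquad \bar C_f\leq C_*:=2n(3n+c).
\label{equ:known}
\end{equation}
A feasible $W$ has $\|W\|^2\leq n$. Hence $\|WW^T\|\leq n$ and $0\leq\inp{P}{WW^T}\leq cn$, and the gradient $(WW^T-P)W$ has norm at most $(n+c)\sqrt n$. It follows that
\begin{equation}
h_0\leq n^2/4+cn/2<C_*/4,\qquad \sqrt{2n}\,\|\nabla f(W)\|\leq C_*.
\label{equ:basic}
\end{equation}

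Let $U$ be the matrix with all entries $1/k$. The columns of $\nabla f(U)$ are equal, so $g(U)=0$ for every $P$. Finding \emph{some} KKT point is therefore trivial. What FW delivers is an approximate KKT point that is no worse than a given initial point, and all our solvers meet this requirement.

\section{AN $O(1/\eps)$ RATE FOR Frank-Wolfe}
In this section $\DD=\{\xx\in\RR^N:\xx\geq0,\ A\xx=\mathbf b\}$ is nonempty and bounded, and $f$ is a polynomial of degree at most $d$, where $d\geq2$. Every polytope is affinely isomorphic to such a set, and \eqref{equ:fw} is affine invariant.

\subsection{A GEOMETRIC PERSPECTIVE}
The classical argument allows FW to cross the entire range of $f$ with a gap close to $\eps$, gaining about $\eps^2$ per step. We show that a small gap can occur only on a small set of objective values.

\begin{definition}
For $\eta>0$, the set of \emph{$\eta$-critical values} is $V_\eta:=\{f(\xx):\xx\in\DD,\ g(\xx)\leq\eta\}$.
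\end{definition}

\begin{lemma}
\label{lemma:sard}
There is a number $K_0=(Nd)^{O(N^2)}$, $K_0\geq1$, depending only on $N$ and $d$, such that every $V_\eta$ is a union of at most $K_0$ intervals, each of length at most $K_0\eta$. Single points count as intervals.
\end{lemma}

With the gradient norm in place of $g$, statements of this kind are due to \citet{yomdin}. The device of following a curve through the near-critical set comes from that work and from \citet{dacunto}; see \citet{josz} for related consequences for gradient descent. The gap is a weaker measure than the gradient norm. A coordinate of size $\sqrt\eta$ with partial derivative $\sqrt\eta$ contributes only $\eta$ to it. We therefore need a curve whose velocity is small in each coordinate \emph{relative to that coordinate}. The next lemma, proved in Appendix~\ref{app}, provides one.

\begin{lemma}
\label{lemma:curve}
There is a number $K_0$ as in Lemma~\ref{lemma:sard} with the following properties. Every $V_\eta$ is a union of at most $K_0$ intervals. If $I\subseteq V_\eta$ is an interval of length $\ell>0$, there are $v_0\in I$ and a differentiable curve $\xx(v)\in\DD$, defined in a neighborhood of $v_0$, such that
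\[
f(\xx(v))=v,\qquad g(\xx(v))\leq\eta,\qquad |x_i'(v_0)|\leq\frac{K_0}{\ell}\,x_i(v_0)\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:sard}]
Take $I$ and the curve from Lemma~\ref{lemma:curve}, and put $\sss:=\xx(v_0)-(\ell/K_0)\xx'(v_0)$. The velocity bound gives $\sss\geq0$. Differentiating $A\xx(v)=\mathbf b$ gives $A\sss=\mathbf b$, so $\sss\in\DD$. Differentiating $f(\xx(v))=v$ now gives
\[
\eta\geq g(\xx(v_0))\geq\inp{\nabla f(\xx(v_0))}{\xx(v_0)-\sss}=\ell/K_0.\qedhere
\]
\end{proof}

\subsection{CONVERGENCE ANALYSIS}
\begin{theorem}
\label{thm:main}
There is a number $K=(Nd)^{O(N^2)}$, depending only on $N$ and $d$, such that every run of \eqref{equ:fw} satisfies
\[
\#\{t\geq0:g_t>\eps\}\leq\frac{2h_0}{C}+\frac{KC}{\eps}\qquad\text{for all }\eps>0.
\]
\end{theorem}
\begin{proof}
By \eqref{equ:descent}, the objective never increases, and a step with $g_t>C$ lowers it by at least $C/2$. There are at most $2h_0/C$ such steps. This settles the case $\eps\geq C$, so let $\eps<C$.

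Fix $0<\eta\leq2C$ and consider the indices $t$ with $\eta/2<g_t\leq\eta$. Their values $f(\xx^{(t)})$ lie in $V_\eta$. By \eqref{equ:descent} and monotonicity, any two of these values differ by at least $\eta^2/(8C)$. By Lemma~\ref{lemma:sard}, the number of such indices is at most
\[
K_0\left(1+\frac{K_0\eta}{\eta^2/(8C)}\right)\leq\frac{10K_0^2C}{\eta}.
\]
The ranges $(\eta/2,\eta]$ with $\eta=2^j\eps\leq2C$ and $j\geq1$ cover $(\eps,C]$. Summing over $j$ proves the theorem with $K=10K_0^2$.
\end{proof}

\textbf{Remark}. The theorem counts all iterates with a large gap, including those that come after the first good one. Its proof uses nothing about the algorithm except \eqref{equ:descent}. It therefore also covers exact line search, and any feasible method that does at least as well as \eqref{equ:fw} at each step.

\begin{corollary}
\label{cor:main}
Apply \eqref{equ:fw} to \eqref{equ:sof} with $C=C_*$. For every $P$ and every initial point,
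\[
\min_{0\leq t\leq T}g_t\leq\frac{4Kn(3n+c)}{T+1}\qquad\text{for all }T\geq0,
\]
where $K=(nk)^{O(n^2k^2)}$ depends only on $n$ and $k$.
\end{corollary}
\begin{proof}
Use Thm.~\ref{thm:main} with $d=4$ and $\eps=2KC_*/(T+1)$. By \eqref{equ:basic}, fewer than $1/2+(T+1)/2\leq T+1$ iterates have gap above $\eps$.
\end{proof}

\subsection{A MATCHING LOWER BOUND}
The zigzagging that slows FW down on convex problems~\citep{canon} already occurs in \eqref{equ:sof} with $n=k=2$.

\begin{theorem}
\label{thm:lower}
Let
\[
P=\begin{pmatrix}2&1/2\\1/2&1/2\end{pmatrix},\qquad W^{(0)}=\begin{pmatrix}3/4&1/4\\3/4&1/4\end{pmatrix}.
\]
For every $C\geq\bar C_f$, every run of \eqref{equ:fw} has $g_t\geq\dfrac{C}{8(C+t)}$ for all $t\geq0$.
\end{theorem}
\begin{proof}
Write the rows of $W$ as $\frac12(1+x,1-x)$ and $\frac12(1+y,1-y)$ with $x,y\in[-1,1]$. Put $s=x^2+y^2$ and $z=1-x$. Then
\[
f=(9-6x^2+s^2)/16,\qquad\partial_xf=(s-3)x/4,\qquad\partial_yf=sy/4.
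\]
Letting $\gamma\to0$ on the segment from $(1,1)$ to $(1,-1)$ shows that $\bar C_f\geq4\,\partial_y^2f(1,1)=4$.

We claim that $|y|\leq z$ and $0<z\leq1/2$ at every iterate. This is true initially. Whenever it holds, $s\leq1$ and $1\leq(3-s)x\leq(3-x^2)x\leq2$, so
\[
g=\frac{(3-s)xz}{4}+\frac{s|y|(1+|y|)}{4}\in[z/4,\ z].
\]
Thus $\gamma\leq z/C\leq z/4$. The point $\sss^{(t)}$ has first coordinate $1$, and its second coordinate is $-\operatorname{sign}y$ if $y\neq0$. The next iterate therefore has $z^+=(1-\gamma)z$ and $|y^+|\leq\max\{(1-\gamma)|y|,\gamma\}\leq z^+$, which proves the claim.

Finally, $1/z^+\leq1/z+1/(C-z)\leq1/z+2/C$. Hence $1/z_t\leq2+2t/C$, and $g_t\geq z_t/4$ gives the result.
\end{proof}

\section{SOLVERS WITH POLYNOMIAL DEPENDENCE ON THE DIMENSION}
We return to \eqref{equ:sof}, with $C=C_*$, $0<\eps\leq n$ and $L:=\log(kC/\eps)$. Like \citet{ye} and \citet{haeser}, we use a logarithmic barrier and affine scaling. A barrier can make $f$ increase, so we start with a tiny barrier weight and \emph{raise} it as $f$ decreases.

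\subsection{ALGORITHM}
Call a feasible $W$ \emph{interior} if all its entries are positive. For such $W$ define
\[
F_\mu(W):=f(W)-\mu\sum_{i,j}\log W_{ij}.
\]
By the AM--GM inequality in each row, $F_\mu\geq f+\mu N\log k\geq f+\mu$. We use the parameters
\[
\alpha=\frac{\eps^2}{8C^2},\qquad\Lambda=N\lceil\log_2(k/\alpha)\rceil=O(NL),\qquad
\mu_0=\frac{\eps^2}{4C\Lambda},\qquad\bar\mu=\frac{\eps}{2N}.
\]
They satisfy $\mu_0\leq\bar\mu\leq1/2$. For feasible $V$ let $V^\alpha:=(1-\alpha)V+\alpha U$. Its entries are at least $\alpha/k$, so \eqref{equ:basic} gives
\begin{equation}
F_\mu(V^\alpha)\leq f(V)+\alpha C+\mu\Lambda\leq f(V)+2\mu\Lambda\qquad\text{for }\mu\geq\mu_0.
\label{equ:mix}
\end{equation}

\begin{definition}
A \emph{step with progress $\sigma$} takes an interior $W$ and $\mu\in[\mu_0,\bar\mu]$, and returns an interior $X$ that satisfies at least one of
\[
\text{(D)}\quad F_\mu(X)\leq F_\mu(W)-\sigma(\mu),\qquad\qquad
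\text{(S)}\quad g(X)\leq2N\mu\ \text{ and }\ f(X)\leq F_\mu(W).
\]
\end{definition}

Our two solvers are Alg.~\ref{alg:barrier} with two different steps.

\begin{algorithm}[htb]
\caption{Barrier method with increasing weight}
\label{alg:barrier}
\begin{algorithmic}[1]
\REQUIRE Feasible $W^{(0)}$, accuracy $\eps\in(0,n]$
\STATE \textbf{if} $g(W^{(0)})\leq\eps$ \textbf{then return} $W^{(0)}$
\STATE Obtain $V$ from $W^{(0)}$ by one FW iteration \eqref{equ:fw}, and set $\mu\leftarrow\mu_0$
\LOOP
\STATE $W\leftarrow V^\alpha$
\WHILE{$\mu=\bar\mu$ or $f(W)>f(W^{(0)})-4\mu\Lambda$}
\STATE $W\leftarrow\textsc{Step}(W,\mu)$
\STATE \textbf{if} $g(W)\leq\eps$ and $f(W)\leq f(W^{(0)})$ \textbf{then return} $W$
\ENDWHILE
\STATE $V\leftarrow W$, \ $\mu\leftarrow\min\{2\mu,\bar\mu\}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{CONVERGENCE ANALYSIS}
\begin{lemma}
\label{lemma:outer}
With a step of progress $\sigma>0$, Alg.~\ref{alg:barrier} returns $W$ with $g(W)\leq\eps$ and $f(W)\leq f(W^{(0)})$. The number of steps is at most
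\[
O(L)+\frac{h_0}{\sigma(\bar\mu)}+\sum_{\mu=2^j\mu_0<\bar\mu,\ j\geq0}\frac{4\mu\Lambda}{\sigma(\mu)}.
\]
\end{lemma}
\begin{proof}
Each pass of the outer loop begins with $f(V)\leq f(W^{(0)})-2\mu\Lambda$. For the first pass this follows from \eqref{equ:descent}, since $2\mu_0\Lambda=\eps^2/(2C)$. For later passes it follows from the exit condition of the inner loop. By \eqref{equ:mix}, each inner loop starts with $F_\mu(W)\leq f(W^{(0)})$. Outcome (D) preserves this inequality, and outcome (S) then makes the algorithm return.

Since $f\leq F_\mu$, a pass with $\mu<\bar\mu$ has at most $1+4\mu\Lambda/\sigma(\mu)$ steps, and the pass with $\mu=\bar\mu$ has at most $1+h_0/\sigma(\bar\mu)$. There are $O(1+\log(\bar\mu/\mu_0))=O(L)$ passes.
\end{proof}

Both steps work in relative coordinates around an interior $W$. Let $\circ$ denote the entrywise product, and define
\[
\TT:=\Bigl\{Z\in\RR^{n\times k}:\sum_jW_{ij}Z_{ij}=0\ \text{for all }i\Bigr\},\qquad
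\varphi(Z):=F_\mu(W+W\circ Z)-F_\mu(W).
\]
We regard $\varphi$ as a function on $\TT$ and take gradients within $\TT$. If $Z\in\TT$ and $\|Z\|\leq1/2$, then $X=W+W\circ Z$ is interior. The following certificate is standard for barrier methods.

\begin{lemma}
\label{lemma:cert}
If $Z\in\TT$, $\|Z\|\leq1/2$, $\varphi(Z)\leq\mu$ and $\|\nabla\varphi(Z)\|\leq\mu/2$, then $X=W+W\circ Z$ satisfies \textup{(S)}.
\end{lemma}
\begin{proof}
First, $f(X)\leq F_\mu(X)-\mu\leq F_\mu(W)$. Let $G=\nabla f(X)$. The space $\TT^\perp$ consists of the matrices $(y_iW_{ij})$, so there are numbers $y_i$ with $|W_{ij}(G_{ij}-y_i-\mu/X_{ij})|\leq\mu/2$. Multiplying by $X_{ij}/W_{ij}\leq3/2$ shows that $0\leq X_{ij}(G_{ij}-y_i)\leq2\mu$. In particular $y_i\leq\min_jG_{ij}$, and
\[
g(X)=\sum_i\Bigl(\sum_jX_{ij}G_{ij}-\min_jG_{ij}\Bigr)\leq\sum_{i,j}X_{ij}(G_{ij}-y_i)\leq2N\mu.\qedhere
\]
\end{proof}

\textbf{A step for fixed $k$}. The method of \citet{ye} relies on the fact that a quadratic can be minimized globally over a ball. Our objective is quartic, but
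\begin{equation}
f(X)=\tfrac14\|P\|^2-\tfrac12\inp{P}{XX^T}+\tfrac14\|M\|^2\qquad\text{with }M=X^TX\in\RR^{k\times k}.
\label{equ:lift}
\end{equation}
It is thus a quadratic subject to $k^2$ quadratic equations, however large $n$ is. This lets us use the following result, which builds on \citet{barvinok} and \citet{grigoriev}.

\begin{lemma}[{\citealp[Thm.~1.3]{bienstock}}]
\label{lemma:bienstock}
Fix $p$. Let $q_0,\dots,q_p$ be rational quadratics such that at least one of $q_1,\dots,q_p$ is strictly convex and the system $q_1,\dots,q_p\leq0$ is feasible. Let $q^*$ be the minimum of $q_0$ subject to this system. Given $0<\delta<1$, one can compute a point with $q_1,\dots,q_p\leq\delta$ and $q_0\leq q^*+\delta$ in time polynomial in the bit size of the data and $\log(1/\delta)$.
\end{lemma}

\begin{theorem}
\label{thm:fixed}
Fix $k$, and let $P,c,W^{(0)}$ and $\eps\in(0,n]$ be rational. A feasible $W$ with $g(W)\leq\eps$ and $f(W)\leq f(W^{(0)})$ can be computed in $O(h_0N/\eps+NL^2)$ steps, each taking time polynomial in the bit size of the input.
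\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:outer}, it suffices to give a polynomial-time step with progress $\sigma(\mu)=\mu/1024$.

If some entry of $W$ is below $8^{-\Lambda}$, then $F_\mu(W)>f(W)+2\mu\Lambda\geq F_\mu(W^\alpha)$ by \eqref{equ:mix}, and we first replace $W$ by $W^\alpha$. So we may assume that all entries are at least $8^{-\Lambda}$. On $\TT$ define
\[
\psi(Z):=f(W+W\circ Z)-f(W)-\mu\sum_{i,j}Z_{ij}+2\mu\|Z\|^2 .
\]
Then $\varphi-\psi=\mu\sum_{i,j}\theta(Z_{ij})$, where $\theta(t)=t-\log(1+t)-2t^2$. For $|t|\leq1/2$ we have $\theta(t)\leq-t^2$ and $|\theta'(t)|\leq4|t|$. Hence, for $\|Z\|\leq1/2$,
\begin{equation}
\varphi(Z)\leq\psi(Z)-\mu\|Z\|^2,\qquad\|\nabla\varphi(Z)-\nabla\psi(Z)\|\leq4\mu\|Z\|.
\label{equ:psi}
\end{equation}

Parametrize $\TT$ by the first $k-1$ columns of $Z$, and write $X=W+W\circ Z$. By \eqref{equ:lift}, minimizing $\psi$ over $\|Z\|\leq1/4$ amounts to minimizing a quadratic in $(Z,M)$ subject to the $2k^2+2$ inequalities
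\[
\pm(M-X^TX)_{ab}\leq0,\qquad\|Z\|^2\leq1/16,\qquad\|Z\|^2+\|M\|^2\leq1+n^2.
\]
The last one is redundant and strictly convex. Put $\xi=\mu^2/(512C)$ and apply Lemma~\ref{lemma:bienstock} with $\delta=\xi/N$. Its output has $\|Z\|\leq1/2$ and $\|M-X^TX\|\leq k\delta$. Since $\|X^TX\|\leq n$, it follows that $\|X^TX\|^2\leq\|M\|^2+2N\delta$. Therefore
\begin{equation}
\psi(Z)\leq\min_{Y\in\TT,\ \|Y\|\leq1/4}\psi(Y)+\xi\leq\xi\leq\mu/512.
\label{equ:near}
\end{equation}

\emph{Case I: $\|Z\|<1/16$.} By \eqref{equ:known}, $\nabla\psi$ is Lipschitz on the ball of radius $1/4$, with constant $3n+c+4\mu\leq C$. If $\|\nabla\psi(Z)\|>\mu/4$, a move of length $\mu/(4C)$ against the gradient stays in this ball and lowers $\psi$ by more than $\mu^2/(32C)>\xi$. This contradicts \eqref{equ:near}. So \eqref{equ:psi} gives $\|\nabla\varphi(Z)\|\leq\mu/2$ and $\varphi(Z)\leq\mu$, and (S) holds by Lemma~\ref{lemma:cert}.

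\emph{Case II: $\|Z\|\geq1/16$.} Now \eqref{equ:psi} gives $\varphi(Z)\leq\xi-\mu/256\leq-\mu/512$. To control bit sizes, round the first $k-1$ entries in each row of $X$ down to multiples of $2^{-\beta}$, and adjust the last entry to keep the row sum. This moves $X$ by at most $N2^{-\beta}$. The entries of $X$ are at least $8^{-\Lambda}/2$, and $\|\nabla F_\mu\|\leq C+2N8^\Lambda$ at feasible points whose entries are at least $8^{-\Lambda}/4$. So for a suitable $\beta=O(\Lambda+\log(NC/\mu_0))$, rounding raises $F_\mu$ by at most $\mu/1024$, and the rounded point satisfies (D).

Every step that does not end the algorithm thus returns entries of $\beta$ bits. At most $O(L)$ mixing operations $V\mapsto V^\alpha$ occur before the next subproblem, so all subproblems have polynomial bit size.
\end{proof}

For affinities in $[0,1]$ we have $h_0\leq n^2/4$. The total time is then $1/\eps$ times a polynomial in the input size.

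\textbf{A step for arbitrary $k$}. The degree of that polynomial depends on $k$. To avoid this, we use the cubic Taylor polynomial of $\varphi$. We do not need to minimize it, because the following alternative is enough.

\begin{lemma}
\label{lemma:cubic}
Let $m(y)=\inp{a}{y}+\frac12\inp{y}{Hy}+q(y)$ on $\RR^p$, where $H$ is symmetric and $q$ is a cubic form. One can find $y$ with $\|y\|\leq1$ such that
\[
\text{either}\quad\textup{(a)}\ \ m(y)\leq-1,\qquad\text{or}\quad\textup{(b)}\ \ m(y)\leq17\ \text{ and }\ \|\nabla m(y)\|\leq866.
\]
This takes $O(p^3)$ arithmetic operations, followed by $O(\log(2+\|H\|_2))$ rounds. Each round uses $O(p^2)$ operations and $O(1)$ evaluations of $m$ and $\nabla q$.
\end{lemma}

Here and below, we count exact operations on real numbers, including roots. The proof is in Appendix~\ref{app}. It runs a fixed-point iteration and turns any failure to contract into a descent direction, in the spirit of the ``convex until proven guilty'' method of \citet{carmon}. Related ideas are the bound on third derivatives by second derivatives that \citet{nesterov} uses for convex functions, and the tractability of local minima of cubics~\citep{ahmadi}. The exponent $4/3$ below is the familiar one for third-order evaluation counts. What we establish is that it bounds the total work for the constrained problem \eqref{equ:sof}.

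\begin{theorem}
\label{thm:all}
For all $n$, $k$ and $\eps\in(0,n]$, a feasible $W$ with $g(W)\leq\eps$ and $f(W)\leq f(W^{(0)})$ can be computed in
\[
O\Bigl(h_0(N/\eps)^{4/3}+C^{1/3}(NL)^{4/3}\eps^{-2/3}\Bigr)
\]
steps of $O(N^3+N^2L)$ arithmetic operations each. The hidden constants are absolute.
\end{theorem}
\begin{proof}
Let $\varphi_3$ be the Taylor polynomial of $\varphi$ of degree three at $0$. With $D=W\circ Z$, the remainder is
\[
\varphi(Z)-\varphi_3(Z)=\tfrac14\|DD^T\|^2+\mu\sum_{i,j}\int_0^{Z_{ij}}\frac{t^3}{1+t}\,dt.
\]
We have $\|D\|\leq\|Z\|$ and $\mu\leq1/2$, and the first term has gradient $DD^TD$ with respect to $D$. Hence, for $\|Z\|\leq1/2$,
\[
|\varphi(Z)-\varphi_3(Z)|\leq\tfrac12\|Z\|^4,\qquad\|\nabla\varphi(Z)-\nabla\varphi_3(Z)\|\leq2\|Z\|^3.
\]
Let $r=\mu^{1/3}/20$. Apply Lemma~\ref{lemma:cubic} to $m(y)=\varphi_3(ry)/r^4$ in an orthonormal basis of $\TT$, and set $Z=ry$. In case (a), $\varphi(Z)\leq-r^4/2$, which is (D) with $\sigma(\mu)=\mu^{4/3}/320000$. In case (b), $\varphi(Z)\leq18r^4\leq\mu$ and $\|\nabla\varphi(Z)\|\leq868r^3\leq\mu/2$, so (S) holds by Lemma~\ref{lemma:cert}.

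In Lemma~\ref{lemma:outer} we now have $h_0/\sigma(\bar\mu)=O(h_0(N/\eps)^{4/3})$. The sum is $O(\Lambda\mu_0^{-1/3})=O(C^{1/3}\Lambda^{4/3}\eps^{-2/3})$, and this bound also absorbs the term $O(L)$. Forming the basis and $H$ costs $O(N^3)$, and evaluating $m$ or $\nabla q$ costs $O(N^2)$. Finally, $\|H\|_2\leq(3n+c+\mu)/r^2$ and $\mu\geq\mu_0$, so each step has $O(L)$ rounds.
\end{proof}

\section{CONCLUSION}
The worst-case dependence of FW on the accuracy for SSymNMF is $\Theta(1/\eps)$, as it is for convex problems, and the upper bound extends to all polynomials over polytopes. With costlier steps and a polynomial dependence on $n$, the exponent is $1$ for fixed $k$ and $4/3$ in general. These results are theoretical: the constants are large and we report no experiments. We do not know whether the factor $K$ in Cor.~\ref{cor:main} can be made polynomial, or whether any algorithm attains exponent $1$ in time polynomial in both $n$ and $k$.

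\begin{thebibliography}{99}
\small
\bibitem[Ahmadi and Zhang(2022)]{ahmadi} A.~A. Ahmadi and J.~Zhang. Complexity aspects of local minima and related notions. \emph{Adv. Math.}, 2022.
\bibitem[Barvinok(1993)]{barvinok} A.~Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.}, 1993.
\bibitem[Basu et~al.(2006)]{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem[Bienstock(2016)]{bienstock} D.~Bienstock. A note on polynomial solvability of the CDT problem. \emph{SIAM J. Optim.}, 2016. arXiv:1406.6429.
\bibitem[Birgin et~al.(2017)]{birgin} E.~Birgin, J.~Gardenghi, J.~Mart\'inez, S.~Santos, and Ph.~Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 2017.
\bibitem[Cai et~al.(2026)]{cai} Y.~Cai, W.~Zhu, C.~Cartis, and G.~Zardini. A globally convergent third-order Newton method via unified semidefinite programming subproblems. arXiv:2603.09682, 2026.
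\bibitem[Canon and Cullum(1968)]{canon} M.~Canon and C.~Cullum. A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. \emph{SIAM J. Control}, 1968.
\bibitem[Carmon et~al.(2017)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. In \emph{ICML}, 2017.
\bibitem[Cartis et~al.(2022)]{cartis} C.~Cartis, N.~Gould, and Ph.~Toint. \emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}. SIAM, 2022.
\bibitem[D'Acunto and Kurdyka(2005)]{dacunto} D.~D'Acunto and K.~Kurdyka. Explicit bounds for the \L{}ojasiewicz exponent in the gradient inequality for polynomials. \emph{Ann. Polon. Math.}, 2005.
\bibitem[Dvurechensky and Staudigl(2025)]{dvurechensky} P.~Dvurechensky and M.~Staudigl. Hessian barrier algorithms for non-convex conic optimization. \emph{Math. Program.}, 2025.
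\bibitem[Frank and Wolfe(1956)]{fw} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 1956.
\bibitem[Giang-Tran et~al.(2026)]{giang} K.-H. Giang-Tran, S.~Shafiee, and N.~Ho-Nguyen. Auto-conditioned Frank-Wolfe algorithms. arXiv:2605.15512, 2026.
\bibitem[Grigoriev and Pasechnik(2005)]{grigoriev} D.~Grigoriev and D.~Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. \emph{Comput. Complexity}, 2005.
\bibitem[Haeser et~al.(2019)]{haeser} G.~Haeser, H.~Liu, and Y.~Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. \emph{Math. Program.}, 2019.
\bibitem[Hamaguchi et~al.(2026)]{hamaguchi} H.~Hamaguchi, N.~Marumo, and A.~Takeda. The $\Omega(\eps^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
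\bibitem[Harks(2026)]{harks} T.~Harks. Last-iterate convergence of Frank-Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.
\bibitem[He and Zhang(2026)]{he} C.~He and S.~Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256, 2026.
\bibitem[Jaggi(2013)]{jaggi} M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem[Josz(2023)]{josz} C.~Josz. Global convergence of the gradient method for functions definable in o-minimal structures. \emph{Math. Program.}, 2023.
\bibitem[Kuang et~al.(2012)]{kuang} D.~Kuang, C.~Ding, and H.~Park. Symmetric nonnegative matrix factorization for graph clustering. In \emph{SDM}, 2012.
\bibitem[Lacoste-Julien(2016)]{lacoste} S.~Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
\bibitem[Nesterov(2021)]{nesterov} Yu.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Math. Program.}, 2021.
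\bibitem[Pokojovy et~al.(2026)]{pokojovy} M.~Pokojovy, J.~M. Jobe, and S.~Lacoste-Julien. Lloyd's $K$-means clustering algorithm is Frank-Wolfe in disguise. arXiv:2607.25190, 2026.
\bibitem[Rinaldi and Zeffiro(2020)]{rinaldi} F.~Rinaldi and D.~Zeffiro. Avoiding bad steps in Frank Wolfe variants. arXiv:2012.12737, 2020.
\bibitem[Su et~al.(2026)]{su} Y.~Su, C.~Zhang, P.~Huang, T.~Li, and Y.~Ye. Scalable first-order interior point trust region algorithms for linearly constrained optimization. arXiv:2604.24488, 2026.
\bibitem[Ye(1998)]{ye} Y.~Ye. On the complexity of approximating a KKT point of quadratic programming. \emph{Math. Program.}, 1998.
\bibitem[Yomdin(1983)]{yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 1983.
\bibitem[Yurtsever and Sra(2022)]{yurtsever} A.~Yurtsever and S.~Sra. CCCP is Frank-Wolfe in disguise. In \emph{NeurIPS}, 2022.
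\bibitem[Zhao and Gordon(2017)]{zhao} H.~Zhao and G.~Gordon. Frank-Wolfe optimization for symmetric-NMF under simplicial constraint. arXiv:1706.06348, 2017.
\bibitem[Zhao et~al.(2015)]{sof} H.~Zhao, P.~Poupart, Y.~Zhang, and M.~Lysy. SoF: Soft-cluster matrix factorization for probabilistic clustering. In \emph{AAAI}, 2015.
\end{thebibliography}

\appendix
\section{MISSING PROOFS}
\label{app}
We use the following case of quantifier elimination over the reals.

\begin{lemma}[{\citealp[Thm.~14.16]{bpr}}]
\label{lemma:qe}
Consider a prenex formula with at most two free variables and at most two quantifier blocks, each of at most $2N$ variables. Suppose it is built from $O(N)$ real polynomials of degree at most $d$, where $d\geq2$. Then it is equivalent to a quantifier-free formula with $(Nd)^{O(N^2)}$ polynomials, each of degree $(Nd)^{O(N^2)}$. These bounds do not depend on the coefficients.
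\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:curve}]
\emph{Step 1: choosing the curve.} We may assume that $A$ has at most $N$ rows. Let $\Phi(v,\xx,\yy)$ be the system
\[
\xx\in\DD,\qquad f(\xx)=v,\qquad A^T\yy\leq\nabla f(\xx),\qquad\inp{\nabla f(\xx)}{\xx}-\inp{\mathbf b}{\yy}\leq\eta.
\]
By linear programming duality, $\Phi$ holds for some $\yy$ if and only if $\xx\in\DD$, $f(\xx)=v$ and $g(\xx)\leq\eta$. Thus $V_\eta=\{v:\exists(\xx,\yy)\ \Phi\}$. By Lemma~\ref{lemma:qe}, it is a union of $(Nd)^{O(N^2)}$ intervals.

For $v\in V_\eta$, let $\xx(v)$ be the lexicographically smallest point of the nonempty compact set $\{\xx\in\DD:f(\xx)=v,\ g(\xx)\leq\eta\}$. The graph $\Gamma_i$ of $v\mapsto x_i(v)$ consists of the pairs $(v,u)$ such that
\[
\exists(\xx,\yy)\ \forall(\tilde\xx,\tilde\yy):\quad
\Phi(v,\xx,\yy)\ \wedge\ u=x_i\ \wedge\ \bigl(\Phi(v,\tilde\xx,\tilde\yy)\Rightarrow\xx\leq_{\rm lex}\tilde\xx\bigr).
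\]
Apply Lemma~\ref{lemma:qe} for each $i$. Let $\mathcal Q$ consist of the polynomial $u$ and all nonzero polynomials in the $N$ resulting formulas. Let
\[
R(v,u)=\sum_{j\geq1}a_j(v)u^j
\]
be the product of the distinct irreducible factors, in $\RR[v,u]$, of the members of $\mathcal Q$. Its degree is at most an integer $\Delta=(Nd)^{O(N^2)}$ that depends only on $N$ and $d$. We choose $\Delta$ large enough to bound the number of intervals of $V_\eta$ as well.

The polynomial $R$ vanishes on $\Gamma_i$. Otherwise all members of $\mathcal Q$ would have constant sign near some point of $\Gamma_i$, and the graph $\Gamma_i$ would contain an open set.

\emph{Step 2: holomorphic extension.} Since $R$ is square-free, the resultant of $R$ and $\partial_uR$ with respect to $u$ is a nonzero polynomial in $v$, of degree at most $2\Delta^2$. Let $\Sigma\subset\mathbb C$ consist of its zeros and the zeros of all $a_j\not\equiv0$. Then $|\Sigma|\leq3\Delta^2$. The real parts of these points cut $I$ into at most $4\Delta^2$ pieces. So $I$ contains an interval $J=(v_0-\rho,v_0+\rho)$ with
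\[
\rho\geq\ell/(8\Delta^2)
\]
such that the disc $B=\{v\in\mathbb C:|v-v_0|<\rho\}$ avoids $\Sigma$.

For $v\in B$, the polynomial $R(v,\cdot)$ has constant degree and simple roots. The roots therefore form holomorphic functions on $B$, no two of which agree at any point. One of them is identically zero, so the others have no zeros.

Fix $i$, and let $w$ be the root function with $w(v_0)=x_i(v_0)$. The root function $v\mapsto\overline{w(\bar v)}$ agrees with $w$ at $v_0$, and hence everywhere. So $w$ is real on $J$. At each point of the graph of $w$ over $J$, exactly one irreducible factor of $R$ vanishes, because $\partial_uR\neq0$ there. The graph is connected, so this factor is the same at every point. Every member of $\mathcal Q$ thus has constant sign (possibly zero) on the graph. Since the graph meets $\Gamma_i$, it lies in $\Gamma_i$. That is, $x_i=w$ on $J$.

In particular, $\xx(v)$ is differentiable on $J$. If $w\equiv0$, the velocity bound for coordinate $i$ is trivial. So assume that $w$ has no zeros.

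\emph{Step 3: the relative velocity.} Let $|v-v_0|\leq\rho/2$. For every $\zeta\in\Sigma$ we have $1/2\leq|v-\zeta|/|v_0-\zeta|\leq3/2$. Hence each $a_j\not\equiv0$ satisfies
\[
\bigl|\log|a_j(v)|-\log|a_j(v_0)|\bigr|\leq\Delta\log2.
\]
The sum $\sum_ja_j(v)w(v)^j$ is zero, has at most $\Delta$ terms, and has a nonzero term. So its two largest terms in modulus are nonzero and within a factor $\Delta$ of each other. If their indices are $j\neq l$, then
\[
\left|\log|w(v)|-\frac{\log|a_l(v_0)|-\log|a_j(v_0)|}{j-l}\right|\leq\log\Delta+2\Delta\log2\leq3\Delta.
\]
There are at most $\Delta^2$ pairs $(j,l)$. The values of $\log|w|$ on the disc $|v-v_0|\leq\rho/2$ are therefore covered by $\Delta^2$ intervals of length $6\Delta$. These values form a connected set, so any two of them differ by at most $6\Delta^3$.

The function $\log|w|$ is harmonic, and its gradient has norm $|w'/w|$. The interior gradient estimate for harmonic functions on a disc gives
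\[
\frac{|w'(v_0)|}{|w(v_0)|}\leq\frac{2\cdot6\Delta^3}{\rho/2}\leq\frac{192\Delta^5}{\ell}.
\]
The lemma follows with $K_0=192\Delta^5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:cubic}]
\emph{Step 1: probes.} To \emph{probe} a vector $y\neq0$, put $u=y/\|y\|$ and evaluate $m$ at $\pm u$ and $\pm u/2$. If one of these values is at most $-1$, stop with outcome (a). Otherwise, with $h=\inp{u}{Hu}$,
\[
|\inp{a}{u}+q(u)|<1+h/2,\qquad|\inp{a}{u}+q(u)/4|<2+h/4.
\]
These inequalities imply $h>-2$ and $|q(u)|<4+h$. Probing $y=0$ does nothing.

Symmetric Gaussian elimination either shows that $H+2I$ is positive definite or finds $y\neq0$ with $\inp{y}{Hy}\leq-2\|y\|^2$. In the second case, probing $y$ gives (a). So assume the first case, and assume from now on that no probe stops the procedure. Put
\[
\kappa=216,\qquad\lambda=\kappa^2+2,\qquad E=H+\lambda I,\qquad\|y\|_E=\inp{y}{Ey}^{1/2},
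\]
and factor $E$ once. We have $\|y\|\leq\|y\|_E/\kappa$ for all $y$. Every probed vector satisfies
\begin{equation}
|q(y)|\leq\|y\|\bigl(4\|y\|^2+\inp{y}{Hy}\bigr)\leq\frac{\|y\|_E^3}{\kappa},\qquad
m(y)\leq\inp{a}{y}+\frac{\|y\|_E^2}{2}+\frac{\|y\|_E^3}{\kappa}.
\label{equ:probe}
\end{equation}

Let $b=E^{-1}a$. If $b\neq0$, probe $y=-b/\|b\|_E$, which lies in the unit ball, and return it if $m(y)\leq-1$. Otherwise \eqref{equ:probe} gives $-1<-\|b\|_E+1/2+1/\kappa$. So we may assume that $\|b\|_E\leq2$.

\emph{Step 2: contraction.} Define
\[
y_0=0,\qquad y_{j+1}=-E^{-1}(a+\nabla q(y_j)),\qquad d_j=y_{j+1}-y_j.
\]
With four probes per round, we ensure that $\|d_j\|_E\leq2^{1-j}$. This holds for $d_0=-b$. Suppose it holds for all indices below some $j\geq1$. Then $\|y_{j-1}\|_E\leq4$ and $\|y_j\|_E\leq4$.

Let $\tau$ be the symmetric trilinear form with $q(y)=\tau(y,y,y)$. Since $Ed_j=\nabla q(y_{j-1})-\nabla q(y_j)$,
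\[
\|d_j\|_E^2=-3\,\tau(y_j+y_{j-1},\,d_{j-1},\,d_j).
\]
If one of the three arguments is zero, then $d_j=0$. Otherwise, rescale them to vectors $u_1,u_2,u_3$ of unit $E$-norm and probe the four vectors $u_1\pm u_2\pm u_3$. Polarization and \eqref{equ:probe} give
\[
|\tau(u_1,u_2,u_3)|=\frac1{24}\Bigl|\sum_{s,s'\in\{\pm1\}}ss'\,q(u_1+su_2+s'u_3)\Bigr|\leq\frac{4\cdot27}{24\kappa}=\frac1{48}.
\]
Hence $\|d_j\|_E\leq\frac{3\cdot8}{48}\|d_{j-1}\|_E=\frac12\|d_{j-1}\|_E$, as required.

\emph{Step 3: termination.} Stop at the first $j$ with $\|Ed_j\|\leq1$. Since $\|Ed_j\|\leq\|E\|_2^{1/2}\|d_j\|_E$, this takes $O(\log(2+\|H\|_2))$ rounds. Probe $y_j$ and return it. We have $\|y_j\|_E\leq4$, so $\|y_j\|\leq4/\kappa\leq1$ and $\inp{a}{y_j}\leq\|b\|_E\|y_j\|_E\leq8$. By \eqref{equ:probe}, $m(y_j)\leq8+8+64/\kappa\leq17$. Finally,
\[
\nabla m(y_j)=a+Hy_j+\nabla q(y_j)=-Ed_j-\lambda y_j,
\]
which has norm at most $1+4\lambda/\kappa\leq866$. This is outcome (b).
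\end{proof}

\end{document}
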